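\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{discussion}[theorem]{Discussion}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tok}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\buf}{\mathrm{buf}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{Direct Selection Simplifies Online Learning\\ in Transformers with Latent Contexts}
\author{Claude}
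\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer can carry the state of an online learner from round to round in a few continuous tokens. Anand, Ateyeh, Cao and Dabagia (2026) proved that two layers then suffice to run the weighted majority algorithm and tabular $Q$-learning. We give simpler proofs of both theorems, keeping their inputs, state encodings, embedding dimensions and latent writes. For weighted majority, we use one head per layer and no MLP: a single head, which always selects one token per expert, performs both the vote and the update. For $Q$-learning, we let the stored columns of the $Q$-table serve as attention keys. One head then finds both the executed and the greedy column, and the remaining heads only copy fixed positions. As a by-product, weighted majority can be run exactly, for arbitrarily many rounds, by ordinary softmax attention with finite weights.
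\end{abstract}

\section{Introduction}

An online learner keeps a small summary of the past and revises it whenever feedback arrives. A transformer \citep{vaswani} that feeds continuous vectors back into its own input \citep{hao} has a natural place to keep such a summary. \citet{anand} made this precise for two classical learners. Their Theorem~3.1 gives a two-layer transformer that runs the weighted majority algorithm \citep{lw} with one latent token, and their Theorem~4.1 gives one that runs tabular $Q$-learning \citep{wd} with one latent token per action.

Both of their proofs first prepare the tokens and then attend to them. For weighted majority, an MLP writes an increment into every loss token, and a dedicated head averages the increments. For $Q$-learning, three heads give every action token a state, a role tag and a column of the table. An MLP evaluates each candidate action, and a further head maximizes over the candidates while excluding the other action tokens. Tokens with nothing to read are sent to an attention sink.

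This suggests a question: \emph{Can attention select what the learner needs from the input as it is given?} It can, because of two observations.
\begin{enumerate}
\item Every expert has either a loss token equal to zero or a prediction token different from the label, and never both. So there are exactly $n$ such tokens, and averaging over them is the same as summing, up to a known factor.
\item The inner product of a state embedding with a stored column of the $Q$-table is already a $Q$-value. So hard attention from a state token to the latent tokens is greedy action selection.
\end{enumerate}

\subsection{Contributions}

\begin{itemize}
\item We prove the weighted majority theorem with two heads and no MLP, in place of three heads and an MLP (Theorem~\ref{thm:wma}). The proof needs no gating, and it evaluates the network at only two positions.
\item We prove the $Q$-learning theorem with one head whose scores read token content, in place of six, and four heads that copy a fixed position (Theorem~\ref{thm:q}). Fixed-offset routing, role tags, candidate evaluation, the attention sink and the second temperature all disappear.
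\item We remove the hard-attention limit for weighted majority at no cost in accuracy (Lemma~\ref{lem:finite}). The earlier finite-temperature guarantee was an approximation over a fixed horizon. Neither theorem depends on this addition.
\end{itemize}
The model, the input formats and the state encodings are those of \citet{anand}. We also reuse two of their ingredients, the use of log-weights as softmax scores and a ReLU identity for multiplying by a bit, and we verify both where they occur. Each theorem is followed by its complete proof. Appendix~\ref{app:related} discusses other related work.

\section{Preliminaries}

\textbf{Tokens and embeddings.} The tokens $v\in\cV$ have orthonormal embeddings $\bu_v$, which we take as the standard basis of $\R^{\cV}$. We write $\mathbf{x}[v]=\mathbf{x}\cdot\bu_v$, and $\Pi_{\mathcal X}$ for the projection onto the coordinates in $\mathcal X\subseteq\cV$. A round has $L$ positions. The residual vector $\bh_j$ at position $j$ consists of an identity block $\id(\bh_j)\in\R^{\cV}$, one or two buffers in $\R^{\cV}$, and the one-hot encoding of $j$ in $\R^L$. A token $\tok{v}$ enters with identity $\bu_v$ and, unless stated otherwise, zero buffers. A latent slot enters with identity $\mathbf 0$ and holds the learner's state in a buffer.

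\textbf{Transformer architecture.} Each layer adds to every $\bh_i$ the outputs of its causal attention heads, and then the output of a ReLU MLP with one hidden layer. There is no LayerNorm. A head is given by a score that is bilinear in $(\bh_i,\bh_j)$ and a value $\bv_j$ that is linear in $\bh_j$. This determines its matrices, since a bilinear form $\bh_i^\top\mathbf M\bh_j$ has query matrix $\mathbf M^\top$ and key matrix $\mathbf I$. We never write to the position block, so \emph{every function of $j$, including a constant, is linear in $\bh_j$}.

\textbf{Hard-attention limit.} Our scores have the form $\beta f_{ij}+g_{ij}$, with $g=0$ unless specified. As in \citet{anand}, each head is replaced by its limit as $\beta\to\infty$. At position $i$ it then \emph{selects} the set $J$ of maximizers of $f_{ij}$ over $j\le i$, and returns
\begin{equation}\label{eq:head}
\frac{\sum_{j\in J}\exp(g_{ij})\,\bv_j}{\sum_{j\in J}\exp(g_{ij})}.
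\end{equation}

\textbf{Latent context.} The slots start at zero, and nothing else passes between rounds. A round ends with the write $\mathbf c\gets\mathbf c+\mathbf W_{\mathrm{ctx}}\bh_L$, where $\bh_L$ is the final vector at the last position, $\mathbf W_{\mathrm{ctx}}$ is a fixed matrix, and $\mathbf c$ is the slot designated by the round.

\section{Recovering Weighted Majority with Two Heads}

\subsection{Problem Formulation}

\textbf{Problem setting.} In round $t$, each of $n$ experts announces a bit $p_{k,t}$. The learner predicts, and then sees the label $y_t\in\{0,1\}$. With learning rate $\eta>0$, the weighted majority algorithm (WMA) computes
\begin{equation}\label{eq:wma}
\hat p_t=\frac{\sum_{k=1}^n\exp(\lambda_{k,t})\,p_{k,t}}{\sum_{k=1}^n\exp(\lambda_{k,t})},
\qquad
\lambda_{k,t}=\eta\sum_{\tau<t}\ind{p_{k,\tau}=y_\tau}\ \ge 0.
\end{equation}

\textbf{Input structure.} The vocabulary is $\{e_1,\dots,e_n,q_0,q_1,\ell_0,\ell_1,p?,w?\}$, and there is one buffer, $\buf$. A round is the sequence of length $L=4n+4$
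\begin{equation}\label{eq:wma-input}
\tok{z_t}\ \ \tok{e_1}\tok{p_{1,t}}\cdots\tok{e_n}\tok{p_{n,t}}\ \ \tok{p?}\ \ \tok{y_t}\ \ \tok{e_1}\tok{\ell_{1,t}}\cdots\tok{e_n}\tok{\ell_{n,t}}\ \ \tok{w?}.
\end{equation}
A prediction or label with value $x$ is the token $\tok{q_x}$. The loss token $\tok{\ell_{k,t}}$ is $\tok{\ell_0}$ if $p_{k,t}=y_t$ and $\tok{\ell_1}$ otherwise. Expert $k$'s prediction is at position $2k+1$, its loss is at position $2n+2k+3$, and the label is at position $2n+3$. The slot $\tok{z_t}$ is meant to hold $\bz_t=\sum_k\lambda_{k,t}\bu_{e_k}$ in its buffer.

\subsection{Transformer Construction for Weighted Majority}

The update adds $\eta\bu_{e_k}$ for each correct expert $k$. A head that selected only the correct experts would divide by their number, which varies. We let each wrong expert be represented by its prediction token, so that the divisor is always $n$.

\begin{theorem}[Weighted Majority]\label{thm:wma}
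Let $n\ge1$ and $\eta>0$. There is a two-layer causal transformer, in the hard-attention limit and without LayerNorm, with one head per layer, no MLP and dimension $d=6n+16$, with the following property. Run on the inputs \eqref{eq:wma-input}, it holds $\bz_t$ in its slot and outputs $\hat p_t$ at $\tok{p?}$ in every round $t\ge1$. Its parameters depend only on $n$ and $\eta$.
\end{theorem}

\begin{proof}
Both heads add their output to $\buf$. The prediction is the coordinate $\buf[q_1]$ at $\tok{p?}$, and $\mathbf W_{\mathrm{ctx}}$ projects onto the expert coordinates of $\buf$. The slot starts with $\bz_1=\mathbf 0$. Suppose that it holds $\bz_t$.

\textbf{Layer 1: Fetching the query.} Take
\[
f_{ij}=\ind{j=1}+2\cdot\ind{j=2n+3},
\qquad
\bv_j=\id(\bh_j)+\buf(\bh_j).
\]
The token $\tok{p?}$ cannot see the label, so it selects the slot and receives $\bz_t$. The token $\tok{w?}$ selects the label and receives $\bu_{q_{y_t}}$.

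\textbf{Layer 2: One token per expert.} Writing $\bb=\buf(\bh_i)$, take
\begin{align}
f_{ij}&=(\bu_{q_0}+\bu_{q_1}+\bu_{\ell_0}-\bb)\cdot\id(\bh_j),\label{eq:select}\\
g_{ij}&=\textstyle\sum_k\bb[e_k]\,\ind{j=2k+1},\notag\\
\bv_j&=\id(\bh_j)[q_1]\,\bu_{q_1}+\eta n\textstyle\sum_k\ind{j=2n+2k+3}\,\bu_{e_k}.\notag
\end{align}
These use only the identity and position of $\bh_j$, which Layer 1 did not change.

At $\tok{p?}$ we have $\bb=\bz_t$. Among the visible positions, $f$ equals $1$ on the $n$ predictions, $-\lambda_{k,t}\le0$ on $\tok{e_k}$, and $0$ elsewhere. So the predictions are selected. The $k$-th has $g=\lambda_{k,t}$ and value $p_{k,t}\bu_{q_1}$, and \eqref{eq:head} returns $\hat p_t\bu_{q_1}$. Since $\bb[q_1]=0$, the output is $\hat p_t$.

At $\tok{w?}$ we have $\bb=\bu_{q_{y_t}}$. Hence $g=0$, and $f$ is the indicator of the tokens $\tok{\ell_0}$ and $\tok{q_{1-y_t}}$. These are the loss tokens of the correct experts and the prediction tokens of the wrong ones, $n$ tokens in all. The average of their values therefore has $e_k$-coordinate $\eta\ind{p_{k,t}=y_t}$. Since $\bb[e_k]=0$, the write turns $\bz_t$ into $\bz_{t+1}$, which completes the induction.
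\end{proof}

\begin{discussion}[The original statement]
Inserting a zero MLP gives Theorem~3.1 of \citet{anand} for every horizon $T$. The output is the same number $\hat p_t$, so it supports both the thresholded and the randomized form of WMA.
\end{discussion}

Each selection above has a size that is known in advance. This lets us dispense with the limit, as we show in Appendix~\ref{app:finite}.

\begin{lemma}[Exact execution at finite temperature]\label{lem:finite}
The conclusion of Theorem~\ref{thm:wma} also holds for a two-layer causal transformer with six ordinary softmax heads, finite weights depending only on $n$ and $\eta$, no MLP or LayerNorm, and $d=O(n)$.
\end{lemma}

\section{Recovering Tabular $Q$-learning with One Lookup}

\textbf{Problem setting.} Let $\cS$ and $\cA$ be finite sets of states and actions, with $m=|\cA|$, and fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$. Step $t$ supplies a transition $(s_t,a_t,r_t,s_{t+1})$ with $|r_t|\le R_{\max}$. Starting from the zero table, $Q$-learning changes one entry per step:
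\begin{equation}\label{eq:q}
Q_{t+1}(s_t,a_t)=Q_t(s_t,a_t)+\alpha\bigl(r_t+\gamma M_t-Q_t(s_t,a_t)\bigr),
\qquad M_t=\max_{a}Q_t(s_{t+1},a).
\end{equation}
An action that attains $M_t$ is \emph{greedy}. Put $D=R_{\max}/(1-\gamma)$. If all entries of $Q_t$ lie in $[-D,D]$, then so does $r_t+\gamma M_t$, and the new entry is a convex combination of two such numbers. Thus $|Q_t(s,a)|\le D$ and $|r_t+\gamma M_t|\le D$ at every step.

\textbf{Input structure.} The vocabulary consists of $\cS$, $\cA=\{a^1,\dots,a^m\}$ and the six symbols $\mathsf{BOS}$, $r$, $Q_{\mathrm{curr}}$, $Q_{\mathrm{next}}$, $\mathsf{Select}$, $\mathsf{Update}$. There are two buffers. A step is the sequence of length $L=3m+9$
\begin{equation}\label{eq:q-input}
\tok{\mathsf{BOS}}\ c_{a^1}\cdots c_{a^m}\ \tok{Q_{\mathrm{curr}}}\tok{s_t}\tok{a_t}\tok{r_t}\ \tok{Q_{\mathrm{next}}}\bigl(\tok{s_{t+1}}\tok{a^k}\bigr)_{k=1}^m\ \tok{\mathsf{Select}}\tok{a^*}\tok{\mathsf{Update}}.
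\end{equation}
The reward token has identity $\bu_r$ and $\buf_2=r_t\bu_r$, and $a^*$ is the action decoded at $\tok{\mathsf{Select}}$. The slot $c_a$ is meant to hold the column $\sum_sQ_t(s,a)\bu_s$ in $\buf_2$. Step $t$ writes to the slot $c_{a_t}$.

\subsection{Transformer Construction for Tabular $Q$-learning}

We label each stored column with its action and use the result as both key and value. An action token then matches its own column, and a state token matches its best column.

\begin{theorem}[Tabular $Q$-learning]\label{thm:q}
There is a two-layer causal transformer, in the hard-attention limit and without LayerNorm, with five heads, one ReLU MLP of width $2|\cS|$ per layer and dimension $d=3|\cS|+6|\cA|+27$, with the following property. Run on the inputs \eqref{eq:q-input} for any sequence of transitions, it holds the columns of $Q_t$ in its slots and outputs a greedy action at $\tok{\mathsf{Select}}$ in every step $t$. Its parameters depend only on $|\cS|$, $|\cA|$, $\alpha$, $\gamma$ and $R_{\max}$.
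\end{theorem}

\begin{proof}
Let $C=2D+1$. For $b\in\{0,1\}$ and $|x|\le C$,
\begin{equation}\label{eq:gate}
bx=\ReLU\bigl(x-C(1-b)\bigr)-\ReLU\bigl(-x-C(1-b)\bigr),
\end{equation}
since both terms vanish when $b=0$ and their difference is $x$ when $b=1$. Each MLP below computes $|\cS|$ products in this way. The slots are correct initially. Suppose that they hold the columns of $Q_t$.

\textbf{Layer 1 attention: Lookup.} Define $\bk_j=\buf_2(\bh_j)+\sum_{k=1}^m\ind{j=k+1}\,\bu_{a^k}$. This equals $\bu_a+\sum_sQ_t(s,a)\bu_s$ at the slot $c_a$, and is a multiple of $\bu_r$ everywhere else. The only head takes
\[
f_{ij}=\id(\bh_i)\cdot\bk_j+C\cdot\ind{2\le j\le m+1},
\qquad \bv_j=\bk_j,
\]
and adds its output to $\buf_1$. A state or action token gives score $0$ to every position other than a slot.
\begin{itemize}
\item The token $\tok{a_t}$ gives $c_a$ the score $C+\ind{a=a_t}$. It selects $c_{a_t}$, so it has $\buf_1[s]=Q_t(s,a_t)$ for all $s\in\cS$.
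\item The token $\tok{s_{t+1}}$ gives $c_a$ the score $C+Q_t(s_{t+1},a)>0$. It averages the slots of the greedy actions. So it has $\buf_1[s_{t+1}]=M_t$, its other state coordinates lie in $[-D,D]$, and $\buf_1[a]>0$ exactly for the greedy actions $a$.
\end{itemize}

\textbf{Layer 1 MLP: Reading the maximum.} Add $\sum_{s\in\cS}\id[s]\,\buf_1[s]$ to the coordinate $\buf_2[Q_{\mathrm{next}}]$. At $\tok{s_{t+1}}$ this coordinate becomes $M_t$.

\textbf{Layer 2 attention: Copying the transition.} Let $\mathbf 1_{\cS}=\sum_{s\in\cS}\bu_s$. Four heads take $f_{ij}=\ind{j=j_0}$, with the following fixed positions and values.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Position $j_0$ & Token & Value $\bv_j$ & Added to\\
\midrule
$m+3$ & $\tok{s_t}$ & $\id(\bh_j)$ & $\id$\\
$m+4$ & $\tok{a_t}$ & $-\alpha\,\Pi_{\cS}\buf_1(\bh_j)$ & $\buf_2$\\
$m+5$ & $\tok{r_t}$ & $\alpha\,\buf_2(\bh_j)[r]\,\mathbf 1_{\cS}$ & $\buf_2$\\
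$m+7$ & $\tok{s_{t+1}}$ & $\alpha\gamma\,\buf_2(\bh_j)[Q_{\mathrm{next}}]\,\mathbf 1_{\cS}+\Pi_{\cA}\buf_1(\bh_j)$ & $\buf_2$\\
\bottomrule
\end{tabular}
\end{center}
Layer 1 wrote only to $\buf_1$ and $\buf_2[Q_{\mathrm{next}}]$. At $\tok{\mathsf{Select}}$ and $\tok{\mathsf{Update}}$, the state and action coordinates of $\id$ and $\buf_2$ were therefore still zero. Both tokens now have, for all $s\in\cS$,
\[
\id[s]=\ind{s=s_t},
\qquad
\buf_2[s]=\alpha\bigl(r_t+\gamma M_t-Q_t(s,a_t)\bigr)\in[-2D,2D],
\]
and $\buf_2[a]>0$ exactly for the greedy actions $a$. We decode $a^*$ at $\tok{\mathsf{Select}}$ as any action that maximizes $\buf_2[a]$.

\textbf{Layer 2 MLP: Keeping one entry.} For each $s\in\cS$, subtract $(1-\id[s])\,\buf_2[s]$ from $\buf_2[s]$. At $\tok{\mathsf{Update}}$ this erases every state coordinate of $\buf_2$ except that of $s_t$, which is the increment in \eqref{eq:q}. Let $\mathbf W_{\mathrm{ctx}}$ project onto the state coordinates of $\buf_2$. After the write to $c_{a_t}$, the slots hold the columns of $Q_{t+1}$, which completes the induction.
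\end{proof}

\begin{discussion}[The original statement]
This gives Theorem~4.1 of \citet{anand} for every horizon and every behavior policy, with ties allowed. As in their construction, the maximum is computed inside the network. The write does not depend on the token $\tok{a^*}$, because all four copied positions precede it.
\end{discussion}

\section{Conclusion}

The encodings of \citet{anand} already expose what both learners need. The expert sequence contains one selectable token per expert, and the stored $Q$-table is a list of keys whose best match to a state is a greedy action. Using these two facts directly removes the MLP and the separate update head from the first construction, and the routing machinery from the second.

\section*{Reproducibility Statement}

The proofs specify every score, value, MLP and write map. The results are mathematical, and we ran no numerical experiments.

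\appendix

\section*{Limitations and Future Work}

Like the original theorems, ours assume exact arithmetic and no LayerNorm, and they make no claim about what training finds. Our WMA update relies on the loss tokens agreeing with the predictions and the label, as the input format prescribes. Our copy heads use positions that depend on $|\cA|$. The theorem permits this, but we do not recover the separate remark of \citet{anand} that one network can serve several action counts at once.

\section{Related Works}\label{app:related}

\textbf{Latent reasoning.} Continuous chain of thought was introduced by \citet{hao}, and \citet{zhu} analyzed it through superpositions of token embeddings. The closest work to ours is \citet{anand}, which adapts the fixed-offset heads of \citet{zhu} and contains the only earlier proofs of these two theorems that we know.

\textbf{Transformers as online learners.} \citet{lin}, \citet{liang} and \citet{xie} construct transformers that run reinforcement learning algorithms on a history placed in the prompt. \citet{park} relate one layer of linear attention to smoothed fictitious play. Using $Q$-values as attention scores is not new. \citet{anand} do so in their second layer, after an MLP has computed the values. \citet{mo} do so in their first layer and assemble the update in the second, which is also our order. Their construction places the whole parameter vector in each transition token, and it uses a custom mask and linear attention. In the tabular case its dimension is $5|\cS||\cA|+2$, so it does not give Theorem~\ref{thm:q}.

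\textbf{Expressiveness of transformers.} Averaging over the maximizers of a score goes back to \citet{perez}, and describing a head by what it selects and aggregates follows \citet{weiss}. Positional copying, uniform averaging and ReLU conditionals are standard tools; see \citet{cookbook}. \citet{yang} simulate general hard attention by scaling the temperature. Appendix~\ref{app:finite} instead subtracts one softmax head from another, an operation that \citet{ye} use to cancel attention noise.

\section{Exact Weighted Majority at Finite Temperature}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Append to the residual vector four registers in $\R^{\cV}$, initially zero. The heads write only to these registers. Suppose inductively that the slot holds $\bz_t$.

\textbf{Exact selection.} For a set of positions $J$, consider at $\tok{w?}$ a softmax head with score $(\log2)\ind{j\in J}$ and another with score $0$. They return
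\[
\frac{\sum_{j\le L}\bv_j+\sum_{j\in J}\bv_j}{L+|J|}
\qquad\text{and}\qquad
\frac{\sum_{j\le L}\bv_j}{L}.
\]
If $|J|$ is fixed in advance, we can scale their values by $L+|J|$ and $-L$ respectively. The pair then adds exactly $\sum_{j\in J}\bv_j$.

\textbf{Layer 1.} Only the slot has a nonzero buffer. So a head with score $0$ and value $(2n+2)\buf(\bh_j)$ writes $\bz_t$ to the first register at $\tok{p?}$. A pair with $J=\{2n+3\}$ and value $\id(\bh_j)$ writes $\bu_{q_{y_t}}$ to the second register at $\tok{w?}$.

\textbf{Layer 2: Update.} Read $\bb$ from the second register. As in Theorem~\ref{thm:wma}, the bilinear score \eqref{eq:select} is then, at $\tok{w?}$, the indicator of a set $J$ of $n$ positions, and its loss tokens are those of the correct experts. A pair with this $J$ and value $\eta\sum_k\ind{j=2n+2k+3}\bu_{e_k}$ writes $\bz_{t+1}-\bz_t$ to the third register. Let $\mathbf W_{\mathrm{ctx}}$ move that register to $\buf$ and discard everything else. The slot then holds $\bz_{t+1}$.

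\textbf{Layer 2: Vote.} The last head reads the $\lambda_{k,t}$ from the first register of its query. It gives positions $2k$ and $2k+1$ the score $\lambda_{k,t}$, except that positions $1$, $2$ and $2n+2$ each get $\lambda_{1,t}-\log3$. Later positions get score $0$ and are invisible from $\tok{p?}$. There, the exponentials of the scores sum to $2\sum_k\exp(\lambda_{k,t})$. With value $2\,\id(\bh_j)[q_1]\,\bu_{q_1}$, the head writes exactly $\hat p_t\bu_{q_1}$ to the fourth register, from which we read the prediction.
\end{proof}

\end{document}
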